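\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}

\title{Minimax Regret Against Fixed and Changing Policies\\ in Nonstationary Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning in linear Markov decision processes (MDPs) whose rewards and transitions drift by a total of $B$ over $K$ episodes. Known bounds in terms of $B$ with polynomial dependence on the horizon are no better than $B^{1/3}K^{2/3}$, even against a single fixed policy. We determine the minimax regret against a comparator that uses $L$ policies in succession. With $S\le\infty$ states and drift at most $B/K$ per episode, it is
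\[
\min\Big\{\sqrt{KSL}+B,\ \ \sqrt{K(B+L)},\ \ B^{1/3}K^{2/3}\Big\},
\]
up to logarithms and polynomial factors in the feature dimension and the horizon. The polynomial-time algorithm \texttt{LSPO-Restart} attains the last two rates and needs only the total variation. Given bounds on the local variations, \texttt{LSPE-Hedge} has regret $\sqrt{K\log|\cU|}+B$ against any finite class $\cU$ of policy sequences, which yields the first rate. We prove matching lower bounds. They show that under drift the regret depends on the number of states even when the feature dimension is constant.
\end{abstract}

\section{Introduction}

The linear Markov decision process (MDP) is the basic model for reinforcement learning (RL) with function approximation. In a stationary linear MDP, regret of order $\sqrt K$ over $K$ episodes is attainable for any number of states \citep{jin2020}. \citet{zhou2022} let the rewards and transitions drift within a budget $B$, and asked how much drift a learner can tolerate when the state space may be infinite. Their benchmark is the optimal policy of each episode. For this benchmark the minimax rate is $B^{1/3}K^{2/3}$ \citep{zhou2022,wei2021}. So a constant amount of drift already raises the regret from $\sqrt K$ to $K^{2/3}$.

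This rate pays for two things at once: the environment moves, and the benchmark changes its policy very often. In bandits only the second has a cost, since regret of order $\sqrt{KL}$ against $L$ successive arms is attainable under any drift \citep{auer2002b}. In MDPs the first has a cost too. If the transitions are arbitrary, the regret against even one fixed policy is either linear in $K$ or exponential in the horizon \citep{tian2021}. What, then, does the drift itself cost? And does linear structure still make this cost independent of the number of states?

We answer both questions. Let $d$ be the feature dimension, $H$ the horizon, $S$ the number of states, and $L$ the number of successive policies used by the comparator. Static regret is the case $L=1$ and dynamic regret is the case $L=K$. Our contributions are the following.
\begin{itemize}
\item We prove the lower bounds $\Omega(\min\{\sqrt{KSL},\sqrt{K(B+L)},B^{1/3}K^{2/3}\})$ for constant $d,H$, and $\Omega(B/\log K)$ for $d,H=O(\log K)$.
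\item We give a polynomial-time algorithm, \texttt{LSPO-Restart}, with regret $\tO(d^{5/4}H^4\sqrt{K(B+L)})$ on any state space. It needs only the total variation. Like the algorithm of \citet{zhou2022}, it discards its data every $W$ episodes. The difference is that a restart costs a polylogarithmic amount of regret, in place of $\sqrt W$.
\item We give an algorithm, \texttt{LSPE-Hedge}, with regret $\tO(dH^3\sqrt{K\log|\cU|}+d^{5/2}H^5B)$ against any finite class $\cU$ of policy sequences, again on any state space. It needs bounds on the local variations.
\end{itemize}
Together these results give the rate stated in the abstract (Corollary~\ref{cor:minimax}). Consider static regret, and ignore $d$, $H$ and logarithms. Against all Markov policies on an infinite state space, the minimax regret is $\sqrt{KB}$ for $B\ge1$. Against a class with polylogarithmic $\log|\cU|$, drift up to $B=\sqrt K$ leaves the stationary rate unchanged, and this threshold is sharp.

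\subsection{Related Works}

\paragraph{Nonstationary bandits} \citet{auer2002b} bound the regret against switching comparators, and \citet{besbes2014} obtain the rate $B^{1/3}K^{2/3}$ for dynamic regret. Our first lower bound builds on the block construction of the latter. \citet{hu2026} use layered regression, which goes back to \citet{auer2002a}, to control drift in linear bandits. Our regression is also layered.

\paragraph{RL with function approximation} Policy optimization with $\sqrt K$ regret in linear MDPs with a fixed kernel is due to \citet{sherman2024} and \citet{cassel2024}. We use the regret decomposition of \citet{cai2020} and \citet{shani2020}, the treatment of unknown pairs in R-max \citep{brafman2002}, and the mixing step of \citet{herbster1998}. Collecting data from a frozen copy of a slowly moving policy resembles the snapshots that \citet{schneider2023} use in contextual bandits.

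\paragraph{Nonstationary RL} For linear MDPs, \citet{zhou2022} obtain dynamic regret $B^{1/3}K^{2/3}$ with known local variations. They and \citet{touati2020} obtain $B^{1/4}K^{3/4}$ with known total variation. \citet{wei2021} obtain $B^{1/3}K^{2/3}$ with no prior knowledge, and also $\sqrt{NK}$ if the environment changes $N$ times. Under gradual drift $N$ is of order $K$. Bounds that scale with the movement of the comparator are known for a fixed kernel and fully observed rewards \citep{fei2020,li2024}. \citet{zhong2021} allow the kernel of a linear mixture MDP to drift, at the rate $K^{2/3}$.

For tabular MDPs with adversarial rewards, \citet{jin2023} prove static regret $\sqrt K+C$, where $C$ is the total distance from one fixed kernel. This $C$ can be linear in $K$ when $B=1$. \citet{schlisselberg2026} allow arbitrary transitions at some steps and pay exponentially in the number of such steps. For linear MDPs under gradual drift, we know of no earlier bound that is polynomial in $H$ and better than $B^{1/3}K^{2/3}$.

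Section~\ref{sec:pre} defines the problem and Section~\ref{sec:lb} states the lower bounds. Sections~\ref{sec:po} and~\ref{sec:hedge} present the two algorithms, and Section~\ref{sec:end} concludes. The appendices contain the complete proofs.

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$. For a distribution $p$, $\langle p,f\rangle$ is the mean of $f$ under $p$. The notation $\tO$ hides fixed powers of $\log(dHAK)$, where $A$ is the number of actions.

\section{Preliminaries}\label{sec:pre}

The state space is countable, with $S\le\infty$ elements, and the number $A$ of actions is finite. We write $x=(s,a)$ for a state-action pair. There are $K\ge4$ episodes of $H$ steps, each starting at a fixed state $s_1$. At step $h$ of episode $k$, the learner observes $s_h$, chooses $a_h$, receives $r_h^k(x_h)\in[0,1]$, and moves to $s_{h+1}\sim P_h^k(\cdot|x_h)$. All rewards and kernels are unknown and are fixed before the interaction.

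Let $J_k(\pi)$ be the expected return of a Markov policy $\pi$ in episode $k$. A \emph{comparator} is a sequence $u=(u^1,\dots,u^K)$ of Markov policies, which may depend on the environment. We set $L(u)=1+|\{k<K:u^{k+1}\ne u^k\}|$ and
\[
\Reg(u)=\sum_{k=1}^K J_k(u^k)-\E\sum_{k=1}^K\sum_{h=1}^H r_h^k(x_h^k),
\]
where $x_h^k$ are the pairs visited by the learner.

\subsection{Linear Markov Decision Process}

\begin{definition}\label{def:lin}
The environment is a linear MDP with known features $\phi(x)\in\mathbb R^d$, $\|\phi(x)\|_2\le1$, if
\[
r_h^k(x)=\phi(x)^\top\theta_h^k,\qquad P_h^k(\cdot|x)=\phi(x)^\top\m{\mu}_h^k(\cdot),
\]
where $\|\theta_h^k\|_2\le\sqrt d$ and $\|\int f\,d\mu_h^k\|_2\le\sqrt d\,\|f\|_\infty$ for every bounded $f$.
\end{definition}

The \emph{local variations} are $\delta_K=0$ and
\[
\delta_k=\sum_{h=1}^H\sup_x\Big(|r_h^{k+1}(x)-r_h^k(x)|+\|P_h^{k+1}(\cdot|x)-P_h^k(\cdot|x)\|_1\Big),\qquad k<K.
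\]
We assume $\sum_k\delta_k\le B$ with $1\le B\le K$. For an interval $\cE$ of episodes, let $B_\cE=\sum_{k\in\cE}\delta_k$. \citet{zhou2022} state their budget through Euclidean norms of the parameters. We work directly with the changes in rewards and transition probabilities that such a budget is meant to control.

By the simulation lemma, $|J_{k+1}(\pi)-J_k(\pi)|\le H\delta_k$ for every $\pi$. Likewise, the law of $x_h$ under $\pi$ moves by at most $\delta_k$ in $\ell_1$ from episode $k$ to episode $k+1$.

\begin{remark}
Some restriction on the initial state is necessary. If each episode could start at a new state, a fixed Markov policy could read off the episode index and imitate a changing one.
\end{remark}

\section{Minimax Regret Lower Bound}\label{sec:lb}

Both lower bounds use gradual drift at a rate known to the learner.

\begin{theorem}\label{thm:lb1}
Let $1\le L\le K$ and $4\le S\le\infty$. For every algorithm there are a linear MDP with at most $S$ states, $d=5$, $H=3$, $A=2$ and $\delta_k\le B/K$, and a comparator with $L(u)\le L$, such that
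\[
\Reg(u)=\Omega\Big(\min\big\{\sqrt{KSL},\ \sqrt{K(B+L)},\ B^{1/3}K^{2/3}\big\}\Big).
\]
\end{theorem}
\begin{proof}[Proof sketch]
Each block of episodes holds a new two-armed bandit problem. The comparator can follow the better arm by switching. Alternatively, the environment spends a constant amount of variation to move the problem to a new state with the same features. The comparator can then use the state in place of a switch.
\end{proof}

\begin{theorem}\label{thm:lb2}
For every algorithm there are a linear MDP with at most four states, $d,H,A=O(\log K)$ and $\delta_k\le B/K$, and a comparator with $L(u)=1$, such that $\Reg(u)=\Omega(B/\log K)$.
\end{theorem}
\begin{proof}[Proof sketch]
We use a randomly masked combination lock, in the spirit of \citet{tian2021}, and place it behind a transition of small probability. Slow drift is then enough to renew the mask between most visits.
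\end{proof}

\section{\texttt{LSPO-Restart} Algorithm}\label{sec:po}

\subsection{Algorithm Description}

The algorithm performs least-squares policy optimization in epochs of $W$ episodes. After each epoch it discards the data and keeps the policy. Confidence bonuses would cost $\sqrt W$ per epoch, so we omit them and arrange for the estimation noise to cancel in expectation. This takes a regression with bounded sensitivity to drift, and data that do not depend on the policy updates within the epoch.

\paragraph{Layered regression} Fix
\[
\lambda=\frac1{4dH^2K^2},\quad c=\big\lceil d\log_2(1+K/\lambda)\big\rceil,\quad \sigma^2=8dH^2\log(2dHK^3),\quad m_0=\lceil4\sigma^2\rceil .
\]
A \emph{stack} for step $h$ receives samples $(x_i,r_i,s_i')$ from that step, indexed by their episode $i$. It stores them in buffers $1,2,\dots$, which are initially empty. Buffer $j$ has the matrix $\Lambda_j=\lambda I+\sum\phi(x_i)\phi(x_i)^\top$, where the sum is over its samples.

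The \emph{depth} $D(x)$ is the largest $m\ge0$ such that $\|\phi(x)\|_{\Lambda_j^{-1}}\le1$ for all $j\le m$. Definition~\ref{def:lin} with $f=1$ gives $\|\phi(x)\|_2\ge d^{-1/2}$. So an empty buffer fails this test, and $D(x)\le K$. A new sample with pair $x$ is put in buffer $D(x)+1$.

For $1\le m\le D(x)$, set $\alpha_i(x)=\phi(x)^\top\Lambda_j^{-1}\phi(x_i)/m$ if sample $i$ lies in a buffer $j\le m$, and $\alpha_i(x)=0$ otherwise. The empirical backup of a function $V$, and its noise, are
\[
\cT_mV(x)=\sum_i\alpha_i(x)\big(r_i+V(s_i')\big),\qquad
\xi(x)=\sum_i\alpha_i(x)\big(V(s_i')-P_h^iV(x_i)\big).
\]
Let $C_h=2(H-h+1)$, and let $\clip_h$ be the projection onto $[-C_h,C_h]$.

\paragraph{Frozen data collection} Let $\tau$ be the first episode of the current epoch. Data are collected only with $\pi^\tau$. To make up for this, the other episodes use a history-dependent policy that we denote by $2\pi^k-\pi^\tau$. It takes action $a_h$ with probability $F_h/F_{h-1}$, where
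\[
F_h=2\prod_{j\le h}\pi_j^k(a_j|s_j)-\prod_{j\le h}\pi_j^\tau(a_j|s_j).
\]
Summing $F_h$ over $a_h$ gives $F_{h-1}$. The step size in Algorithm~\ref{alg:po} ensures
\begin{equation}\label{eq:ratio}
\big|\log\big(\pi_h^k(a|s)/\pi_h^\tau(a|s)\big)\big|\le4H\eta W=\frac1{6H},
\end{equation}
so $F_h>0$ and the policy is well defined. In every MDP, an equal mixture of $\pi^\tau$ and $2\pi^k-\pi^\tau$ has the same trajectory law as $\pi^k$. The learner's expected return in episode $k$, given the past, is therefore exactly $J_k(\pi^k)$.

\begin{algorithm}[htb]
\caption{\texttt{LSPO-Restart}}\label{alg:po}
\begin{algorithmic}[1]
\REQUIRE epoch size $W$
\STATE Set $\eta=1/(24H^2W)$ and let $\pi^1$ be uniform.
\FOR{each epoch $\cE$ of $W$ episodes (the last may be shorter), with first episode $\tau$}
\STATE Start an empty stack for each step.
\FOR{$k\in\cE$}
\STATE Set $V_{H+1}^k=0$. Let $D_h^k$ be the current depth function of stack $h$.
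\FOR{$h=H,\dots,1$}
\STATE $Q_h^k(x)=\clip_h\big(\cT_{D_h^k(x)}V_{h+1}^k(x)\big)$ if $D_h^k(x)\ge m_0$, and $Q_h^k(x)=C_h$ otherwise.
\STATE $V_h^k(s)=\sum_a\pi_h^k(a|s)Q_h^k(s,a)$.
\ENDFOR
\STATE With probability $1/2$, run $\pi^\tau$, draw $h$ uniformly, and add the sample of step $h$ to stack $h$.
\STATE Otherwise run $2\pi^k-\pi^\tau$ and store nothing.
\STATE Update $\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\exp(\eta Q_h^k(s,a))$ for all $h$.
\ENDFOR
\STATE Call the result of the last update $\pi^+$. Start the next epoch from $(1-1/K)\pi^++1/(KA)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $Q_h^k$ is described by one matrix and one vector per buffer. The policy is needed only at observed states, where it is computed by replaying the updates. The running time is thus polynomial in $d,H,A,K$.

\subsection{Regret Analysis}

The first lemma shows that drift is amplified by at most $\sqrt c$, however rarely a pair is visited.

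\begin{lemma}\label{lem:stack}
Every stack has the following properties.
\begin{enumerate}
\item[(a)] For each $m\ge0$, at most $c$ samples have depth $m$ on arrival.
\item[(b)] If $1\le m\le D(x)$, then $\|\alpha(x)\|_2^2\le1/m$ and $\|\alpha(x)\|_1\le\sqrt c$.
\item[(c)] Let $1\le m\le D(x)$ and $\|V\|_\infty\le2(H-1)$. If the samples and the episode $k'$ lie in $[t,k]$, then
\[
\big|\cT_mV(x)-(r_h^{k'}+P_h^{k'}V)(x)-\xi(x)\big|\le\zeta(t,k):=2H\sqrt c\sum_{j=t}^{k-1}\delta_j+\frac1K .
\]
\end{enumerate}
\end{lemma}

The next theorem is the main step. In its statement, $\E^\pi$ denotes expectation over a trajectory of $\pi$ in the MDP of episode $\tau$. Also, $L_\cE$ counts the $k\in\cE$, $k<K$, with $u^{k+1}\ne u^k$.

\begin{theorem}\label{thm:epoch}
For every comparator $u$, the regret of \texttt{LSPO-Restart} within an epoch $\cE$ is at most
\[
\E\Psi_\cE+\tO\big(d^2H^5+\sqrt d\,H^3WB_\cE\big)+HWL_\cE,
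\qquad\text{where}\quad
\Psi_\cE=\frac1\eta\sum_{h=1}^H\E^{u^\tau}\log\frac{\pi_h^+(a_h|s_h)}{\pi_h^\tau(a_h|s_h)} .
\]
\end{theorem}
\begin{proof}[Proof sketch]
The noise has mean zero along the comparator's trajectories. Along the learner's it need not, because $\pi^k$ depends on it. We compare $\pi^k$ with the policy $\bar\pi^k$ of a run with exact backups, along which the noise does have mean zero. The distance between the two policies is of first order in the noise. Only the square of the noise therefore enters the regret, and Lemma~\ref{lem:stack}(a) bounds its sum by a harmonic series.
\end{proof}

The terms $\Psi_\cE$ telescope, up to the movement of the comparator's occupancy measure.

\begin{theorem}\label{thm:po}
For every $W\ge1$ and every comparator $u$, \texttt{LSPO-Restart} satisfies
\[
\Reg(u)=\tO\Big(d^2H^5\,\frac KW+\sqrt d\,H^3\,W\big(B+L(u)\big)\Big).
\]
\end{theorem}

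\begin{corollary}\label{cor:po}
Let $1\le L\le K$ and $W=\lceil d^{3/4}H\sqrt{K/(B+L)}\rceil$. Then $\Reg(u)=\tO(d^{5/4}H^4\sqrt{K(B+L)})$ whenever $L(u)\le L$. With $L=\lceil B^{2/3}K^{1/3}\rceil$, we have $\Reg(u)=\tO(d^{5/4}H^4B^{1/3}K^{2/3})$ for every $u$.
\end{corollary}

\begin{remark}
Suppose some sequence of optimal policies changes $O(B)$ times. Then Corollary~\ref{cor:po} gives dynamic regret of order $\sqrt{KB}$, even if the environment changes in every episode.
\end{remark}

\section{\texttt{LSPE-Hedge}: an Algorithm with Additive Drift Cost}\label{sec:hedge}

We now compete with a finite class $\cU$ of comparators, with $|\cU|\ge2$. In this section $\delta_k$ denotes a known upper bound on the local variation, still with $\sum_k\delta_k\le B$. The main example is a known drift rate $\delta_k=B/K$.

\subsection{Algorithm Description}

The algorithm runs exponential weights over $\cU$ on least-squares estimates of the returns. The term $WB$ in Theorem~\ref{thm:po} arises because every backup looks back over the whole epoch. Here each pair looks back only as far as it must.

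For each step $h$ and each episode $t$ of the current epoch, keep a stack fed with the samples of step $h$ from episode $t$ onward. At the start of episode $k$, let $\rho_h^k(x)$ be the latest $t$ whose stack gives $x$ depth at least $m_0$. Call $x$ \emph{covered} if such a $t$ exists. For each $u\in\cU$, set $V_{H+1}^k=0$ and
\begin{equation}\label{eq:eval}
Q_h^k(x)=\begin{cases}\clip_h\big(\cT_{m_0}V_{h+1}^k(x)+\zeta(\rho_h^k(x),k)\big)&\text{if $x$ is covered,}\\ C_h&\text{otherwise,}\end{cases}
\qquad V_h^k(s)=\sum_au_h^k(a|s)Q_h^k(s,a).
\end{equation}
The backup uses the stack started at $\rho_h^k(x)$. The estimate of $J_k(u^k)$ is $\hat J_k(u)=V_1^k(s_1)$.

\begin{algorithm}[htb]
\caption{\texttt{LSPE-Hedge}}\label{alg:hedge}
\begin{algorithmic}[1]
\REQUIRE class $\cU$, bounds $\delta_k$, epoch size $W$
\STATE Set $\eta=1/(8HW)$ and let $p_1$ be uniform on $\cU$.
\FOR{each epoch $\cE$ of $W$ episodes (the last may be shorter), with first episode $\tau$}
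\STATE Discard all stacks.
\FOR{$k\in\cE$}
\STATE Compute $\hat J_k(u)$ for every $u$ by \eqref{eq:eval}.
\STATE With probability $1/2$, draw $u\sim p_\tau$, run $u^k$, and store the sample of a uniformly random step.
\STATE Otherwise draw $u\sim2p_k-p_\tau$, run $u^k$, and store nothing.
\STATE Update $p_{k+1}(u)\propto p_k(u)\exp(\eta\hat J_k(u))$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $|\hat J_k|\le2H$, we have $p_k\ge e^{-1/2}p_\tau$. Hence $2p_k-p_\tau$ is a distribution.

\subsection{Regret Analysis}

A single estimate $\hat J_k(u)$ has noise of constant order. The analysis uses only the cumulative errors
\[
Z_k(u)=\sum_{t=\tau}^{k-1}\big(\hat J_t(u)-J_t(u^t)\big).
\]

\begin{lemma}\label{lem:cum}
Fix an epoch $\cE$ and condition on the earlier epochs. There is a deterministic $\Gamma_\cE=\tO(d^2H^5(1+\sqrt d\,B_\cE))$ such that, for all $\tau\le k\le\tau+|\cE|$,
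\[
\min_{u\in\cU}\E Z_k(u)\ge-\Gamma_\cE,\qquad \langle p_\tau,|\E Z_k|\rangle\le\Gamma_\cE,\qquad \langle p_\tau,\E Z_k^2\rangle\le HW\Gamma_\cE .
\]
\end{lemma}
\begin{proof}[Proof sketch]
At each step, at most $m_0c$ stored samples need to look back past any given episode. So each $\delta_k$ is charged at most $m_0c$ times. The same count bounds the average range over which the estimates are correlated.
\end{proof}

\begin{theorem}\label{thm:hedge}
With $W=\lceil dH^2\sqrt{K/\log|\cU|}\rceil$, \texttt{LSPE-Hedge} satisfies
\[
\max_{u\in\cU}\Reg(u)=\tO\Big(dH^3\sqrt{K\log|\cU|}+d^{5/2}H^5B\Big).
\]
\end{theorem}

Combining the two algorithms with Section~\ref{sec:lb} gives the minimax rate.

\begin{corollary}\label{cor:minimax}
Let $1\le B,L\le K$ and $4\le S\le\infty$, and put
\[
R^*=\min\big\{\sqrt{KSL}+B,\ \sqrt{K(B+L)},\ B^{1/3}K^{2/3}\big\}.
\]
Consider linear MDPs with at most $S$ states and $\delta_k\le B/K$, and comparators with $L(u)\le L$. An algorithm that knows $B$ and $L$ has regret $\tO(d^{5/2}H^5R^*)$ on every instance. Every algorithm has regret $\Omega(R^*/\log K)$ on some instance with $d,H,A=O(\log K)$.
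\end{corollary}

\section{Conclusion and Future Work}\label{sec:end}

We determined how the minimax regret in nonstationary linear MDPs depends on the number of episodes, the drift, the movement of the comparator and the number of states. The familiar rate $B^{1/3}K^{2/3}$ is one of three regimes. Drift alone costs $\sqrt{KB}$ against all Markov policies, and $B$ against a small class.

Several questions remain open. The powers of $d$ and $H$ in our bounds are not matched by the lower bounds. Both algorithms are tuned with prior knowledge, and their guarantees hold in expectation for an oblivious environment. \texttt{LSPE-Hedge} enumerates $\cU$ and needs local variation bounds, and we have not removed either requirement. The rewards are also part of our variation budget, and it would be useful to allow arbitrary linear rewards.

\appendix

\section{Proofs in Section~\ref{sec:lb}}

Both constructions use an integer $w\ge1$ and $M=\lfloor K/(3w)\rfloor$ blocks of $3w$ episodes. If $M\ge1$, then $M\ge K/(6w)$. If $k$ is the $j$th episode of a block, set
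\[
\psi_k=\min\{j/w,\ 1,\ (3w-j)/w\}.
\]
Set $\psi_k=0$ after the last block. Then $\psi$ changes by at most $1/w$ per episode. It vanishes at the end of each block and equals $1$ in at least $w$ episodes of each block.

Unspecified rewards are zero, and unspecified transitions lead to an absorbing state \emph{lose}. The features are indicators of classes of pairs that share rewards and transitions, so Definition~\ref{def:lin} holds. We draw the instance at random and bound the average regret.

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
We may assume $S\le K+3$. The states are $s_1$, \emph{win}, \emph{lose} and $S-3$ \emph{labels}. The actions are $\pm1$. The five feature classes are $s_1$, win, lose, (label, $+1$) and (label, $-1$).

Draw an independent uniform sign $z_b$ for each block $b$, and put $g=1/(10\sqrt w)$. At step 2 of an episode $k$ in block $b$, action $a$ at a label leads to win with probability $1/2+g\psi_kz_ba$. The state win pays $1$ at step 3. Step 1 has two versions.
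\begin{enumerate}
\item[(i)] Take $w=\lceil\max\{K/L,(K/B)^{2/3}\}\rceil$, and move from $s_1$ to one fixed label. Then $\delta_k\le2g/w\le B/K$.
\item[(ii)] Take $w=\lceil\max\{K/((S-3)L),3K/B\}\rceil$. In block $b$, move from $s_1$ to label $b\bmod(S-3)$ with probability $\psi_k$. Then $\delta_k\le(2+2g)/w\le B/K$.
\end{enumerate}
The comparator plays $z_b$ at the label used in block $b$. In (i) it needs $M\le L$ policies. In (ii) one Markov policy serves $S-3$ consecutive blocks, so again $L$ policies suffice.

Fix a block and condition on the earlier ones. Each episode contributes at most $16g^2$ to the KL divergence between the observation laws under $z_b=1$ and $z_b=-1$. By Pinsker's inequality, their total variation distance is at most $\sqrt{24wg^2}\le1/2$. Given that the learner reaches a label, its action therefore satisfies $\E[z_ba]\le1/2$. So every episode has nonnegative average regret, and an episode with $\psi_k=1$ has average regret at least $g/2$. If $M\ge1$, the total is at least
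\[
Mwg/2\ge K/(120\sqrt w).
\]
If $M=0$, use the stationary instance with one label, one sign, $\psi\equiv1$ and $g=1/(10\sqrt K)$. The same argument gives $\sqrt K/20\ge K/(120\sqrt w)$.

Version (i) thus gives $\Omega(\sqrt{K\min\{L,B^{2/3}K^{1/3}\}})$, and version (ii) gives $\Omega(\sqrt{K\min\{SL,B\}})$. The theorem follows from
\[
\min\{SL,\ B+L,\ B^{2/3}K^{1/3}\}\le\min\{L,B^{2/3}K^{1/3}\}+\min\{SL,B\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $q=\lceil\log_2(400K^2)\rceil$, $A=2q$, $H=q+2$ and $w=\lceil qK/B\rceil$. If $M=0$, then $B<6q$ and Theorem~\ref{thm:lb1} suffices. So assume $M\ge1$. The states are $s_1$, $+1$, $-1$ and lose, with one feature per pair.

Draw $a^*\in[A]^q$ uniformly. In each block independently, draw uniform signs $z_j(a)$ for $j\in[q]$ and $a\in[A]$, conditioned on $\prod_jz_j(a_j^*)=1$. Step 1 leads to $+1$ with probability $1/(10w)$, whatever the action. Call this event an \emph{entry}. At step $j+1$, action $a$ at $s\in\{\pm1\}$ leads to $sz_j(a)$ with probability $(1+\psi_k)/2$, and to $-sz_j(a)$ otherwise. The state $+1$ pays $1$ at step $H$. We have $\delta_k\le q/w\le B/K$.

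Measure rewards relative to $1/2$ per entry. The fixed policy $a^*$ gains $\psi_k^q/2$ per entry, hence at least $1/20$ per block in expectation.

Now consider the null model in which all signs are independent. There the learner gains nothing in expectation on the first entry of a block, because the last sign it uses is fresh. Each further entry gains at most $1/2$. The number $N$ of entries in a block is binomial with mean $0.3$, so $\E(N-1)_+\le\E\binom N2\le0.045$. The learner thus gains at most $9/400$ per block.

Sample each sign when it is first used. The true and null models can be coupled to agree until some block uses all the signs $z_j(a_j^*)$. In the null model, the run is independent of $a^*$. A block with $N\le q$ uses at most half of the actions at each step, and $\Pr(N>q)\le0.3^q$. So the coupling fails with probability at most $2K2^{-q}\le1/(200K)$. This changes the learner's expected reward by at most $1/200$. The average regret is therefore at least
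\[
M\Big(\frac1{20}-\frac9{400}\Big)-\frac1{200}\ge\frac M{50}=\Omega(B/\log K).\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:po}}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
(a) Samples of depth $m$ enter buffer $m+1$, and each at least doubles $\det\Lambda_{m+1}$. This determinant stays between $\lambda^d$ and $(\lambda+K)^d$. So the buffer holds at most $c$ samples.

(b) For a buffer $j\le m$, the sum of $(\phi(x)^\top\Lambda_j^{-1}\phi(x_i))^2$ over its samples is at most $\|\phi(x)\|_{\Lambda_j^{-1}}^2\le1$. This gives the first bound. The second follows from Cauchy--Schwarz within each buffer and (a).

(c) We have
\[
\phi(x)-\sum_i\alpha_i(x)\phi(x_i)=\frac\lambda m\sum_{j\le m}\Lambda_j^{-1}\phi(x),
\]
and this vector has norm at most $\sqrt\lambda$. The function $y=r_h^{k'}+P_h^{k'}V$ is linear in $\phi$, with a coefficient vector of norm at most $2H\sqrt d$. Hence $|y(x)-\sum_i\alpha_i(x)y(x_i)|\le2H\sqrt{d\lambda}=1/K$. Finally,
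\[
\cT_mV(x)-\xi(x)=\sum_i\alpha_i(x)(r_h^i+P_h^iV)(x_i),\qquad
\|r_h^i+P_h^iV-y\|_\infty\le2H\sum_{j=t}^{k-1}\delta_j .
\]
The claim follows from $\|\alpha(x)\|_1\le\sqrt c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
Condition on the earlier epochs and write $v=u^\tau$. Sums over $k$ run over $\cE$. Call $x$ \emph{covered} at $(k,h)$ if $D_h^k(x)\ge m_0$. We use the $\sigma$-field $\cG$, the noise $\xi_h^k$ and the good event of Lemma~\ref{lem:noise} in Appendix~\ref{app:aux}.

\emph{Step 1: reduction to one MDP.} By the simulation lemma, the regret in the epoch is at most
\[
\E\sum_k\big(J_\tau(v)-J_\tau(\pi^k)\big)+HW(2B_\cE+L_\cE).
\]
Put $\zeta=2H\sqrt cB_\cE+1/K$. By \eqref{eq:ratio}, which also holds for $\pi^+$, we have $\Psi_\cE\ge-4H^2W$. So the sum above is at most $\Psi_\cE+5H^2W$. If $\zeta>1/2$, then $8H\sqrt cB_\cE>1$, and the theorem follows. Assume from now on that $\zeta\le1/2$.

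\emph{Step 2: decomposition.} Let $e_h^k=Q_h^k-r_h^\tau-P_h^\tau V_{h+1}^k$, so that $|e_h^k|\le4H$. Lemma~\ref{lem:diff}, applied to $v$ and to $\pi^k$, gives
\begin{equation}\label{eq:dec}
J_\tau(v)-J_\tau(\pi^k)=\sum_h\E^v\big[Q_h^k(x_h)-V_h^k(s_h)\big]+\sum_h\big(\E^{\pi^k}-\E^v\big)e_h^k(x_h).
\end{equation}
By Hoeffding's lemma, the update in episode $k$ raises $\log\pi_h(a|s)$ by at least $\eta(Q_h^k(s,a)-V_h^k(s))-2\eta^2H^2$. The first terms of \eqref{eq:dec} therefore sum to at most $\Psi_\cE+2\eta H^3W\le\Psi_\cE+H$. It remains to bound the second terms. Outside the good event they contribute at most $8H^2$ in expectation.

Work on the good event. We have $|r_h^\tau+P_h^\tau V_{h+1}^k|\le C_h-1$ and $|\xi_h^k|\le1/2$. By Lemma~\ref{lem:stack}(c), clipping is inactive at covered pairs. Let $f_h^k$ equal $e_h^k$ at covered pairs and $0$ elsewhere. Then
\begin{equation}\label{eq:f}
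|f_h^k-\xi_h^k|\le\zeta .
\end{equation}
At uncovered pairs, $0\le e_h^k\le4H$. By \eqref{eq:ratio}, the trajectory law of $\pi^k$ is at most twice that of $\pi^\tau$. Hence
\begin{equation}\label{eq:split}
\big(\E^{\pi^k}-\E^v\big)e_h^k\le8H\,\E^{\pi^\tau}\one\{D_h^k(x_h)<m_0\}+\big(\E^{\pi^k}-\E^v\big)f_h^k .
\end{equation}

\emph{Step 3: a run without noise.} Define $\bar Q_h^k,\bar V_h^k,\bar\pi^k$ by the recursions of Algorithm~\ref{alg:po}, starting from $\bar\pi^\tau=\pi^\tau$. Use the same covered sets as the actual run, but set $\bar Q_h^k=r_h^\tau+P_h^\tau\bar V_{h+1}^k$ at covered pairs. Then $0\le\bar Q_h^k\le C_h$, and $\bar\pi^k$ satisfies \eqref{eq:ratio}.

The policy $\bar\pi^k$ is $\cG$-measurable. By Lemma~\ref{lem:noise}, $(\E^{\bar\pi^k}-\E^v)\xi_h^k$ has mean zero and absolute value at most $8H\sqrt c$. With \eqref{eq:f}, this gives
\begin{equation}\label{eq:zero}
\E\Big[\one_{\rm good}\sum_{k,h}\big(\E^{\bar\pi^k}-\E^v\big)f_h^k\Big]\le2H|\cE|\zeta+8H^2\sqrt c .
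\end{equation}

\emph{Step 4: stability.} Let $\|\cdot\|$ be the $L^2$ norm under the trajectory law of $\pi^\tau$ in episode $\tau$. Functions with subscript $h$ are evaluated at $x_h$. We claim that, on the good event,
\begin{equation}\label{eq:stab}
\sum_{k,h}\big(\E^{\pi^k}-\E^{\bar\pi^k}\big)f_h^k\le\sum_{k,h}\|f_h^k\|^2 .
\end{equation}
Put $\Delta=\sum_{k,h}\|Q_h^k-\bar Q_h^k\|$ and $F=\sum_{k,h}\|f_h^k\|$. Let $g_h^k=\eta\sum_{t=\tau}^{k-1}(Q_h^t-\bar Q_h^t)$. The mean value theorem, applied to the logarithm of the normalizing constant, gives
\[
\log\frac{\pi_h^k(a|s)}{\bar\pi_h^k(a|s)}=g_h^k(s,a)-\sum_{a'}\pi'(a'|s)\,g_h^k(s,a')
\]
for an intermediate softmax distribution $\pi'\le2\pi_h^\tau$. By Jensen's inequality, the left side has norm at most $3\|g_h^k\|$.

For $0\le h\le H$, let $\ell_h^k=\prod_{j>h}\pi_j^k(a_j|s_j)/\pi_j^\tau(a_j|s_j)$, and define $\bar\ell_h^k$ in the same way from $\bar\pi^k$. Both are at most $2$, so
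\begin{equation}\label{eq:lr}
\|\ell_h^k-\bar\ell_h^k\|\le2\|\log\ell_h^k-\log\bar\ell_h^k\|\le6\sum_j\|g_j^k\|\le6\eta\Delta .
\end{equation}
Fix $k$ and $h\ge1$. Let $\kappa\ge h$ be the first step from $h$ on at which the pair is uncovered, with $\kappa=H+1$ if there is none. Put $R=\sum_{j=h}^{\kappa-1}r_j^\tau(x_j)+C_\kappa\in[0,2H]$. Unrolling both recursions gives
\[
Q_h^k(x)=\E^{\pi^\tau}\Big[\ell_h^k\Big(R+\sum_{j=h}^{\kappa-1}f_j^k(x_j)\Big)\,\Big|\,x_h=x\Big],\qquad
\bar Q_h^k(x)=\E^{\pi^\tau}\big[\bar\ell_h^kR\,\big|\,x_h=x\big].
\]
Hence $\|Q_h^k-\bar Q_h^k\|\le12H\eta\Delta+2\sum_j\|f_j^k\|$. Summing over $k$ and $h$ yields
\[
\Delta\le12H^2\eta W\Delta+2HF=\Delta/2+2HF,
\]
so $\Delta\le4HF$. Now apply \eqref{eq:lr} with $h=0$, and Cauchy--Schwarz twice. The left side of \eqref{eq:stab} is at most
\[
6\eta\Delta F\le24H\eta F^2\le24H^2\eta W\sum_{k,h}\|f_h^k\|^2=\sum_{k,h}\|f_h^k\|^2 .
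\]

\emph{Step 5: counting.} Let $y(m)=8H$ for $m<m_0$, and $y(m)=2\sigma^2/m$ for $m\ge m_0$. On the good event, \eqref{eq:f} gives $(f_h^k)^2\le2\zeta^2+2\sigma^2/D_h^k$ at covered pairs. Combine this with \eqref{eq:split}, \eqref{eq:zero} and \eqref{eq:stab}. The second terms of \eqref{eq:dec} have expected sum at most
\[
\E\sum_{k,h}\E^{\pi^\tau}y\big(D_h^k(x_h)\big)+3H|\cE|\zeta+16H^2\sqrt c .
\]
We have $0\le y\le8H$. So evaluating the $k$th inner expectation in the MDP of episode $k$, in place of episode $\tau$, changes the sum by at most $8H^2WB_\cE$.

The function $D_h^k$ is determined before episode $k$. That episode stores a step-$h$ sample of $\pi^\tau$ with probability $1/(2H)$. The modified sum is therefore $2H$ times the expected sum, over all stored samples, of $y$ at their depth on arrival. By Lemma~\ref{lem:stack}(a), it is at most
\[
2H^2c\,\big(8Hm_0+2\sigma^2(1+\log K)\big)=\tO(d^2H^5).
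\]
Finally, $3H|\cE|\zeta\le6H^2\sqrt c\,WB_\cE+3H$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:po}]
If $W>K$, the bound $\Reg(u)\le HK$ suffices. Otherwise there are $n\le\min\{K,2K/W\}$ epochs $\cE_1,\dots,\cE_n$.

Fix $h$. Let $\nu_i$ be the law of $x_h$ under the comparator in the first episode of $\cE_i$. Let $z_i(s,a)$ be minus the logarithm of the probability of $a$ at $s$ and step $h$ under the policy that starts $\cE_i$. Define $z_{n+1}$ from the final mixing step. Then
\[
0\le z_i\le\log(AK),\qquad \|\nu_{i+1}-\nu_i\|_1\le B_{\cE_i}+2L_{\cE_i}.
\]
The policy $\pi^+$ of epoch $i$ satisfies $\log\pi_h^+\le-z_{i+1}+2/K$. By summation by parts, step $h$ contributes to $\eta\sum_i\Psi_{\cE_i}$ at most
\[
2+\sum_{i\le n}\langle\nu_i,z_i-z_{i+1}\rangle\le2+\log(AK)\Big(1+\sum_{i<n}\|\nu_{i+1}-\nu_i\|_1\Big)\le2+\log(AK)\big(B+2L(u)\big).
\]
Thus $\sum_i\Psi_{\cE_i}=\tO(H^3W(B+L(u)))$. Summing Theorem~\ref{thm:epoch} over the epochs completes the proof.
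\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:po}]
The first claim follows by substitution. For the second, split the episodes into $L$ intervals of length at most $\lceil K/L\rceil$. In each interval, use a policy that is optimal for its first episode. By the simulation lemma, this comparator loses at most $2HB\lceil K/L\rceil=O(HB^{1/3}K^{2/3})$ to any other. Apply the first claim to it, noting that $B\le L$.
\end{proof}

\section{Proofs in Section~\ref{sec:hedge}}

\begin{proof}[Proof of Lemma~\ref{lem:cum}]
Write $\E_t^u$ for expectation over a trajectory of $u^t$ in episode $t$. At covered pairs, let $b_h^t(x)=\zeta(\rho_h^t(x),t)$ and define the \emph{age} $w_h^t(x)=t-\rho_h^t(x)\ge1$. At uncovered pairs, let $b_h^t(x)=2H$ and $w_h^t(x)=0$. These functions do not depend on $u$ and are determined before episode $t$.

\emph{Step 1: counting.} Fix $h$ and $j\in\cE$. Suppose episode $t$ stores a covered pair $x$ at step $h$, with $\rho_h^t(x)\le j<t$. Then $x$ arrives with depth less than $m_0$ in the stack started at $j+1$. By Lemma~\ref{lem:stack}(a), at most $m_0c$ episodes $t$ do this. The stack started at $\tau$ shows in the same way that at most $m_0c$ stored pairs are uncovered.

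Episode $t$ stores a step-$h$ sample from the mixture $p_\tau$ with probability $1/(2H)$. Summing over $j$, first with weights $1$ and then with weights $\delta_j$, we obtain
\begin{align}
\E\sum_{t\in\cE}\sum_up_\tau(u)\,\E_t^uw_h^t(x_h)&\le2Hm_0c\,W,\label{eq:age}\\
\E\sum_{t\in\cE}\sum_up_\tau(u)\,\E_t^ub_h^t(x_h)&\le2H\big(2Hm_0c\,(1+\sqrt cB_\cE)+1\big).\label{eq:bonus}
\end{align}

\emph{Step 2: bias.} Fix $u$, and put $e_h^t=Q_h^t-r_h^t-P_h^tV_{h+1}^t$. On the good event of Lemma~\ref{lem:noise} for this $u$, we claim that
\[
0\le e_h^t-\xi_h^t\le2b_h^t .
\]
At an uncovered pair, this holds because $\xi_h^t=0$ and $0\le e_h^t\le4H$. At a covered pair, the number $r_h^t+P_h^tV_{h+1}^t+\xi_h^t$ lies in $[-C_h,C_h]$. By Lemma~\ref{lem:stack}(c), the argument of $\clip_h$ exceeds this number by an amount in $[0,2b_h^t]$. Clipping preserves that property.

By Lemma~\ref{lem:diff}, $Z_k=N_k+Y_k$, where
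\[
N_k(u)=\sum_{t=\tau}^{k-1}\sum_h\E_t^u\xi_h^t(x_h),\qquad
Y_k(u)=\sum_{t=\tau}^{k-1}\sum_h\E_t^u(e_h^t-\xi_h^t)(x_h).
\]
Lemma~\ref{lem:noise} gives $\E N_k(u)=0$. We always have $|Y_k(u)|\le8H^2\sqrt c\,K$, and the good event fails with probability at most $1/K$. Hence $\E Z_k(u)\ge-8H^2\sqrt c$. By \eqref{eq:bonus},
\begin{equation}\label{eq:Y}
\langle p_\tau,|\E Z_k|\rangle\le\langle p_\tau,\E|Y_k|\rangle=\tO\big(d^2H^5(1+\sqrt d\,B_\cE)\big).
\end{equation}

\emph{Step 3: second moment.} Let $n=\lceil\log_2K\rceil+1$. For $0\le j<n$, let $X_{t,h,j}$ be the set of covered pairs with $\lceil\log_2w_h^t(x)\rceil=j$. Put
\[
q_{t,h,j}=\E_t^u\one\{x_h\in X_{t,h,j}\},\qquad
N_{t,h,j}=\E_t^u\big[\xi_h^t(x_h)\one\{x_h\in X_{t,h,j}\}\big].
\]
Condition on the $\sigma$-field $\cG_h$ of Lemma~\ref{lem:noise}. Then $N_{t,h,j}$ is a fixed linear combination of the variables $V_{h+1}^t(s_i')-P_h^iV_{h+1}^t(x_i)$ with $t-2^j\le i<t$. These are independent and centered, with variance at most $4H^2\le m_0$. By Lemma~\ref{lem:stack}(b), the coefficients have Euclidean norm at most $q_{t,h,j}/\sqrt{m_0}$. So $N_{t,h,j}$ has conditional variance at most $q_{t,h,j}$.

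If $|t-t'|\ge2^j$, then $N_{t,h,j}$ and $N_{t',h,j}$ involve disjoint samples and are conditionally independent. Therefore
\[
\E\Big[\Big(\sum_{t=\tau}^{k-1}N_{t,h,j}\Big)^2\,\Big|\,\cG_h\Big]\le2^{j+1}\sum_{t\in\cE}q_{t,h,j}.
\]
We also have $\sum_j2^{j+1}q_{t,h,j}\le4\,\E_t^uw_h^t(x_h)$. Cauchy--Schwarz over the $Hn$ pairs $(h,j)$, followed by \eqref{eq:age}, gives
\[
\langle p_\tau,\E N_k^2\rangle\le8H^3nm_0c\,W=\tO(d^2H^5W).
\]
Finally, $|Z_k|\le3HW$. Hence $Z_k^2=Z_kN_k+Z_kY_k\le(Z_k^2+N_k^2)/2+3HW|Y_k|$, that is, $Z_k^2\le N_k^2+6HW|Y_k|$. With \eqref{eq:Y}, this proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
We may assume $\log|\cU|\le K$ and $W\le K$, since otherwise $\Reg(u)\le HK$ suffices. Fix an epoch and condition on the earlier ones. Write $\Gamma=\Gamma_\cE$ and $k^+=\tau+|\cE|$. Regard $J_k$ as the function $u\mapsto J_k(u^k)$, and put $G_k=\sum_{t=\tau}^{k-1}J_t$. For $z:\cU\to\mathbb R$, define
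\[
\Phi(z)=\eta^{-1}\log\langle p_\tau,e^{\eta z}\rangle,\qquad p[z]\propto p_\tau e^{\eta z}.
\]
Then $p_k=p[G_k+Z_k]$. The learner's expected return in episode $k$, given the past, is $\langle p_k,J_k\rangle$. Every $z$ on the segment from $G_k$ to $G_k+Z_k$ has $\|z\|_\infty\le2HW$, so $p[z]\le2p_\tau$.

The second derivative of $\Phi$ at such a $z$ in direction $Z$ is $\eta\,\mathrm{Var}_{p[z]}(Z)\le2\eta\langle p_\tau,Z^2\rangle$. Since $G_{k^+}$ is deterministic, Taylor's theorem and Lemma~\ref{lem:cum} give
\[
\E\Phi(G_{k^+}+Z_{k^+})\le\Phi(G_{k^+})+2\Gamma+\eta HW\Gamma .
\]
By Hoeffding's lemma,
\[
\Phi(G_{k^+})\le\sum_{k\in\cE}\langle p[G_k],J_k\rangle+\eta H^2W/8 .
\]
Next consider the map $z\mapsto\langle p[z],J_k\rangle$. With bars denoting means under $p[z]$, its first two derivatives in direction $Z$ are
\[
\eta\langle p[z],(J_k-\bar J_k)Z\rangle\qquad\text{and}\qquad\eta^2\langle p[z],(J_k-\bar J_k)(Z-\bar Z)^2\rangle .
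\]
Expanding at $G_k$ and using Lemma~\ref{lem:cum} again,
\[
\E\langle p_k,J_k\rangle\ge\langle p[G_k],J_k\rangle-2\eta H\Gamma-\eta^2H^2W\Gamma .
\]
Since $\eta HW=1/8$, the three inequalities combine to
\[
\E\,\Phi\Big(\sum_{k\in\cE}\hat J_k\Big)\le\E\sum_{k\in\cE}\langle p_k,J_k\rangle+3\Gamma+H .
\]
Summed over the epochs, the terms $\Phi(\sum_{k\in\cE}\hat J_k)$ telescope to
\[
\frac1\eta\log\Big\langle p_1,\exp\Big(\eta\sum_{k=1}^K\hat J_k\Big)\Big\rangle\ge\sum_{k=1}^K\hat J_k(u)-\frac{\log|\cU|}\eta\qquad\text{for every }u\in\cU .
\]
The first claim of Lemma~\ref{lem:cum} now yields
\[
\Reg(u)\le8HW\log|\cU|+\sum_\cE(4\Gamma_\cE+H)=8HW\log|\cU|+\tO\big(d^2H^5K/W+d^{5/2}H^5B\big).
\]
Substituting $W$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Corollary~\ref{cor:po} gives the last two rates. For the first, let $S$ be finite. Once the switching times are fixed, a comparator's total return is affine in each action distribution of each of its policies. So we may restrict to deterministic policies. The resulting class has $\log|\cU|\le L(SH\log A+\log K)$, and Theorem~\ref{thm:hedge} applies. The learner runs whichever algorithm has the smallest bound.

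For the lower bound, $R^*$ is at most $B$ plus the minimum in Theorem~\ref{thm:lb1}. So one of Theorems~\ref{thm:lb1} and~\ref{thm:lb2} gives the claim.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

Fix an epoch of either algorithm and condition on the earlier epochs. For Algorithm~\ref{alg:hedge}, also fix $u\in\cU$. Let $\xi_h^k(x)$ be the noise of the backup used in $Q_h^k(x)$, and set it to $0$ at uncovered pairs. Let $\cG$ be generated by the set of episodes in the epoch that store a sample, together with the step and the pair of each sample. Let $\cG_h$ be generated by $\cG$ and the stored next states of the steps after $h$.

\begin{lemma}\label{lem:noise}
The depths and the weights are $\cG$-measurable, and every $V_{h+1}^k$ is $\cG_h$-measurable. Given $\cG_h$, the stored next states of step $h$ are independent, with laws $P_h^i(\cdot|x_i)$. Moreover, $\E[\xi_h^k(x)|\cG_h]=0$ and $|\xi_h^k|\le4H\sqrt c$.

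With probability at least $1-1/K$, the following \emph{good event} holds: for all $k$, $h$ and covered $x$,
\[
|\xi_h^k(x)|\le\sigma/\sqrt m\le1/2,
\]
where $m$ is the number of buffers used at $x$.
\end{lemma}
\begin{proof}
The rule for collecting data is fixed throughout the epoch, so the records stored by different episodes are independent. Each record holds at most one transition. This gives the conditional independence.

Buffers and weights depend only on the stored pairs, and a stored reward is a function of its episode, step and pair. By backward induction on $h$, the functions $Q_h^k$, $V_h^k$ and, in Algorithm~\ref{alg:po}, $\pi_h^k$ depend only on $\cG$ and the next states of steps $h,\dots,H$. The conditional mean follows. The absolute bound follows from Lemma~\ref{lem:stack}(b).

Fix $k$, $h$, a stack and $m$, and condition on $\cG_h$. The vector $\alpha(x)$ is linear in $\phi(x)$, so it lies in a fixed subspace of dimension at most $d$. Let $\varepsilon$ have entries $V_{h+1}^k(s_i')-P_h^iV_{h+1}^k(x_i)$. These are independent and centered, and each lies in an interval of length $4H$. For a unit vector $e$, Hoeffding's inequality gives
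\[
\Pr(|e^\top\varepsilon|>t)\le2e^{-t^2/(8H^2)}.
\]
Apply this to an orthonormal basis of the subspace with $t=\sigma/\sqrt d$. Except with probability $1/(HK^3)$, the projection of $\varepsilon$ onto the subspace has norm at most $\sigma$. In that case $|\alpha(x)^\top\varepsilon|\le\sigma/\sqrt m$ for all $x$ of depth at least $m$.

For each $(k,h)$, either algorithm uses at most $K$ combinations of a stack and $m$. A union bound completes the proof.
\end{proof}

\begin{lemma}[\citealp{cai2020,shani2020}]\label{lem:diff}
Consider an MDP $(r,P)$ and bounded functions $Q_h,V_h$ with $V_{H+1}=0$. Let $e_h=Q_h-r_h-P_hV_{h+1}$. Every Markov policy $\pi$, with return $J(\pi)$, satisfies
\[
V_1(s_1)-J(\pi)=\sum_{h=1}^H\E^\pi\big[V_h(s_h)-Q_h(x_h)+e_h(x_h)\big].
\]
\end{lemma}
\begin{proof}
The $h$th term equals $\E^\pi[V_h(s_h)-V_{h+1}(s_{h+1})-r_h(x_h)]$, and the sum telescopes.
\end{proof}

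\end{document}
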